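\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aw}{\mathcal{A}^{\mathrm{worst}}}
\newcommand{\one}{\mathbf{1}_n}

\begin{document}
\begin{frontmatter}
\title{The Worst-Case Convergence Rate of EventGraD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
EventGraD is a decentralized stochastic gradient method in which a parameter is transmitted only if it has changed by a threshold. We determine its worst-case convergence rate on smooth nonconvex problems when the squared thresholds are bounded by a nonincreasing sequence $g(k)$. With $n$ processors and $K$ iterations, the rate $\mathcal{O}(1/\sqrt{nK})$ of regular communication is retained if and only if $g(k)=\mathcal{O}(k^{-2})$. If $g(k)$ decays as $k^{-q}$, the best learning rate gives an error of order $K^{-q/3}$ for $q<1$ and $K^{-(q+1)/6}$ for $1<q\le2$. The second rate is better than what any analysis that treats the triggering error as a bounded perturbation can give. Our upper bound holds for every sequence $g$, does not require bounded gradients, and places no restriction on the thresholds in an initial phase. The lower bound holds on every network with a spectral gap.
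\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Large machine learning models are trained on many processors at once, and the exchange of parameters among these processors can dominate the cost of training. Event-triggered communication lowers this cost by withholding a parameter until it has changed by some threshold. Larger thresholds withhold more messages but also disturb the optimization. A convergence theory should therefore say how large they may be.

Ghosh, Aquino and Gupta~\cite{ghosh} studied this question for their algorithm EventGraD. They allow any adaptive thresholds whose squares at iteration $k$ are at most $g(k)$. For $n$ processors and $K$ iterations they state the rate
\begin{equation}
\label{eqn:old}
\mathcal{O}\left(\frac1{\sqrt{nK}}+\frac{G}{\sqrt K}+\frac{G_{1/2}^2}{\sqrt K}\right),\qquad G=\sum_{k<K}g(k),\quad G_{1/2}=\sum_{k<K}\sqrt{g(k)}.
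\end{equation}
The threshold terms in~\eqref{eqn:old} do not improve with $n$. They are $\mathcal{O}(K^{-1/2})$ only if $\sqrt g$ is summable, and they do not vanish at all for $g(k)\asymp k^{-3/2}$.

In this paper we find the true dependence on $g$. Let $\gamma$ be the learning rate, $L$ the smoothness constant, $\sigma^2$ the gradient variance, $\Delta$ the initial optimality gap and $N$ the number of parameters. For nonincreasing $g$ and small $\gamma$, we show that the worst-case error is of the order
\begin{equation}
\label{eqn:rate}
\mathcal{R}=\frac{\Delta}{\gamma K}+\frac{\gamma L\sigma^2}{n}+\frac1K\sum_{k=0}^{K-1}\min\left\{\frac{Ng(k)}{\gamma^2},\;L\Delta+\gamma Lk\sigma^2\right\}.
\end{equation}
The main idea is that the trigger can only delete blocks of a stochastic gradient step on a certain penalized objective. However large the thresholds are, this objective can increase only through gradient noise. This accounts for the second entry of the minimum. For the lower bound, we construct thresholds that use the noise to drive the network uphill and then hold it where the gradient is large.

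Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:probform} and~\ref{sec:alg} describe the problem and the algorithm. The results are stated in Section~\ref{sec:analysis}, and their consequences for implementations in Section~\ref{sec:impl}. Section~\ref{sec:conc} concludes, and the proofs are in the appendix. As in~\cite{ghosh}, PE stands for processing element.

\section{Related Work}
\label{sec:related}

\textbf{Regular Communication - } Lian et al.~\cite{lian} proved the rate $\mathcal{O}(1/\sqrt{nK})$, known as linear speedup, for decentralized SGD (D-PSGD). The dependence on the network was improved in~\cite{unified}. Takezawa, Koloskova and Stich~\cite{takezawa} improved it further by replacing the spectral gap in the noise term with an average over the spectrum. Our network term has their form and is not a contribution of this paper.

\textbf{Event-Triggered Communication - } George and Gurram~\cite{george} proved asymptotic convergence of an event-triggered method with thresholds tied to the learning rate. SPARQ-SGD~\cite{sparq} and SQuARM-SGD~\cite{squarm} attain linear speedup with event-triggering under a bound on the second moment of the gradients. In~\cite{squarm} the squared thresholds may be $\mathcal{O}(\gamma^{1+\epsilon})$ with $0<\epsilon<1$. The mixing step of these methods preserves the network average, whereas the trigger of EventGraD does not. Our lower bound shows that their guarantee cannot be transferred: under such thresholds the worst-case error of EventGraD does not tend to zero.

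\textbf{Perturbed Gradient Methods - } A triggering error can be regarded as a gradient bias. The theory of biased SGD~\cite{biased} then leads to a term $G/(\gamma^2K)$, which gives no better than $K^{-1/3}$ for any fixed nonzero $g$. We borrow two other tools. The first is the view of decentralized gradient descent as gradient descent on a penalized objective~\cite{yuan,zeng}. The second is the method of virtual iterates~\cite{mania}. Our virtual sequence forgets old errors over about $1/(\gamma L)$ iterations, and is a smooth version of the restarted sequences in~\cite{correlated,incremental}.

\textbf{Our Contribution - } We keep the recursion, the assumptions and the error criterion of~\cite{ghosh}, and obtain the following.
\begin{itemize}
\item An upper bound for every $g$. It gives linear speedup whenever~\eqref{eqn:old} gives $\mathcal{O}(K^{-1/2})$, and also for non-summable thresholds of order $1/k$.
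\item A matching lower bound for every nonincreasing $g$. We know of no earlier result of this kind for event-triggered SGD.
\item A necessary and sufficient condition for retaining the rate of regular communication, and the exact rate for every polynomial decay.
\end{itemize}

Apart from~\cite{ghosh}, the nearest work is that of Zhai et al.~\cite{zhai}. They study a variant in which each PE mixes its own current model with stale models of its neighbors. Their Theorem~1 states a threshold term of order $G/(\gamma K)$. Neither that theorem nor Theorem~1 of~\cite{ghosh} holds as printed, as we show by short examples below. We use neither of them, and we give a valid bound for the variant in Section~\ref{sec:impl}.

\section{Problem Formulation}
\label{sec:probform}

There are $n\ge2$ PEs connected through a symmetric doubly stochastic matrix $W$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$. They seek to minimize
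\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathbb{D}_i}F_i(x;\xi),\qquad x\in\mathbb{R}^d.
\]
The coordinates of $x$ are divided into $N$ blocks called parameters. A parameter may be a scalar or a whole weight matrix.

For $X=[x_1\ \cdots\ x_n]\in\mathbb{R}^{d\times n}$, let $\bar x=X\one/n$. Let $\partial f(X)$ and $\partial F(X;\xi_k)$ be the matrices with columns $\nabla f_i(x_i)$ and $\nabla F_i(x_i;\xi_{k,i})$. D-PSGD is the recursion $X_{k+1}=X_kW-\gamma\partial F(X_k;\xi_k)$. Following~\cite{ghosh,lian}, we measure the error after $K$ iterations by
\[
\A=\frac1K\sum_{k=0}^{K-1}\E\Vert\nabla f(\bar x_k)\Vert^2.
\]

\section{The Algorithm: EventGraD}
\label{sec:alg}

Let $\hat X_k$ hold the values transmitted most recently. Let $\delta_{k,i,I}\ge0$ be the threshold of parameter $I$ in PE $i$ at iteration $k$. Starting from $X_0=\hat X_0=0$, EventGraD~\cite{ghosh} computes
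\begin{align}
X_{k+1}&=\hat X_kW-\gamma\,\partial F(\hat X_k;\xi_k),\label{eqn:alg}\\
\hat x_{k+1,i,I}&=\begin{cases}x_{k+1,i,I}&\text{if }\Vert x_{k+1,i,I}-\hat x_{k,i,I}\Vert\ge\delta_{k,i,I},\\ \hat x_{k,i,I}&\text{otherwise.}\end{cases}\label{eqn:trigger}
\end{align}
We call $X_{k+1}-\hat X_k$ the \emph{proposed step}. Each of its blocks is either accepted or rejected by~\eqref{eqn:trigger}. A rejected block is lost, because the next iteration depends only on $\hat X_{k+1}$.

\section{Analysis}
\label{sec:analysis}

The assumptions are those of~\cite{ghosh}, with the independence used there made explicit.

\begin{assumption}
\label{assum:thres}
The thresholds satisfy $\delta_{k,i,I}^2\le g(k)$ for a deterministic sequence $g$. They may depend in any way on the history up to and including $\xi_k$.
\end{assumption}

\begin{assumption}
\label{assum:sgd}
The problem has the following properties.
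\begin{enumerate}
\item Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.
\item $\rho:=\max\{|\lambda_2|,|\lambda_n|\}<1$.
\item The samples $\xi_{k,i}\sim\mathbb{D}_i$ are independent of each other and of the past. The stochastic gradients are unbiased, and for all $x$ and $i$,
\[
\E\Vert\nabla F_i(x;\xi)-\nabla f_i(x)\Vert^2\le\sigma^2,\qquad\frac1n\sum_{j=1}^n\Vert\nabla f_j(x)-\nabla f(x)\Vert^2\le\varsigma^2.
\]
\end{enumerate}
\end{assumption}

Let
\begin{gather*}
\omega=1+\lambda_n,\qquad\chi=\frac1n\sum_{i=2}^n\frac1{1-\lambda_i^2},\qquad B=\sigma\sqrt\chi+\frac{\varsigma}{1-\rho},\\
H_m=\Delta+\frac{\gamma\varsigma^2}{1-\rho}+\frac{2\gamma m\sigma^2}{\omega},\qquad\Gamma_m=\sum_{j,k=m}^{K-1}(1-\gamma L)^{|j-k|}\sqrt{g(j)g(k)}.
\end{gather*}
For the ring with weights $1/3$ considered in~\cite{ghosh}, we have $\omega\ge2/3$ for every $n$.

\begin{theorem}
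\label{thm:upper}
Let Assumptions~\ref{assum:thres} and~\ref{assum:sgd} hold and let $\gamma L\le(1-\rho)/2$. For every $m\in\{0,\dots,K\}$,
\[
\A\le\frac{5\Delta}{\gamma K}+\frac{2\gamma L\sigma^2}{n}+16\gamma^2L^2B^2+\frac{412\,mLH_m}{\omega K}+\frac{51\,NL\,\Gamma_m}{\gamma K}.
\]
The thresholds at iterations $k<m$ need not satisfy any bound.
\end{theorem}

The index $m$ belongs only to the analysis and can be optimized. Since the kernel $(1-\gamma L)^{|j-k|}$ has entries at most $1$ and row sums at most $2/(\gamma L)$,
\begin{equation}
\label{eqn:Gamma}
\Gamma_m\le\min\bigg\{\Big(\sum_{k=m}^{K-1}\sqrt{g(k)}\Big)^2,\ \frac2{\gamma L}\sum_{k=m}^{K-1}g(k)\bigg\}.
\end{equation}
With $m=0$ and $\gamma\asymp\sqrt{n/K}$, the threshold term is thus $\mathcal{O}(G_{1/2}^2/\sqrt{nK})$. This already improves the threshold terms of~\eqref{eqn:old} by a factor $\sqrt n$ for every $g$. A positive $m$ gives more. For the geometric sequence $g(k)=\alpha\beta^k$ of~\cite{ghosh}, the choice $m=\lceil\log K/\log(1/\beta)\rceil$ makes the last two terms $\mathcal{O}(\log K/K)$. The leading term of the bound then does not depend on the thresholds. The next corollary covers much slower decay.

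\begin{corollary}
\label{corr:speedup}
Let $\sigma>0$, $C_1=\Delta/\omega+\sigma^2/(\omega^2L)+LN\alpha$ and $\gamma=\sqrt{nC_1/(L\sigma^2K)}$. Suppose that $g(k)\le\alpha/(k+1)^2$ for all $k\ge\lfloor1/(\gamma L)\rfloor$. If $K\ge4nLC_1/(\sigma^2(1-\rho)^2)$, then, with an absolute implied constant,
\[
\A=\mathcal{O}\left(\sqrt{\frac{LC_1\sigma^2}{nK}}+\frac{nLC_1B^2}{\sigma^2K}\right).
\]
\end{corollary}

We now turn to sharpness. Fix $W$, $N$, $g$, $\varsigma\ge0$ and $L,\Delta,\sigma>0$. Let $\Aw(K,\gamma)$ be the supremum of $\A$ over all problems and thresholds that satisfy the two assumptions. This is the smallest bound on $\A$ that a theorem under these assumptions can give.

\begin{theorem}
\label{thm:tight}
Let $g$ be nonincreasing, and suppose that
\begin{equation}
\label{eqn:small}
\frac4K\le\gamma L\le\frac{(1-\rho)^2}{128\,n},\qquad\gamma\varsigma^2\le(1-\rho)^2\min\left\{\Delta,\frac{\sigma^2}{nL}\right\}.
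\end{equation}
There are absolute constants $c,C>0$ such that, with $\mathcal{R}$ as in~\eqref{eqn:rate},
\[
\frac{c}{1+\sigma^2/(L\Delta)}\,\mathcal{R}\le\Aw(K,\gamma)\le\frac{C}{\omega^2}\,\mathcal{R}.
\]
The lower bound uses identical objectives in all PEs, bounded noise, and thresholds that are fixed before the current samples are drawn.
\end{theorem}

The ratio between the two bounds depends only on $\omega$ and $\sigma^2/(L\Delta)$. It is uniform in $g$, $K$, $\gamma$, $n$ and $N$. Finally, we optimize the learning rate. Let $\A^*(K)$ be the infimum of $\Aw(K,\gamma)$ over $0<\gamma L\le(1-\rho)/2$.

\begin{corollary}
\label{corr:phase}
Let $g$ be nonincreasing and independent of $K$.
\begin{enumerate}
\item $\A^*(K)=\mathcal{O}(K^{-1/2})$ if and only if $g(k)=\mathcal{O}(k^{-2})$. In that case linear speedup holds.
\item If $g(k)=\alpha(k+1)^{-q}$ with $\alpha,q>0$, then for all sufficiently large $K$,
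\[
\A^*(K)\asymp\begin{cases}n^{-2/3}K^{-q/3},&q<1,\\ n^{-2/3}(\log K/K)^{1/3},&q=1,\\ n^{-(5-q)/6}K^{-(q+1)/6},&1<q<2,\\ (nK)^{-1/2},&q\ge2.\end{cases}
\]
The implied constants depend only on $L,\Delta,\sigma,N\alpha,q$ and $\omega$.
\end{enumerate}
\end{corollary}

For $1<q\le2$ these rates cannot be derived from the size of the triggering error alone. To see this, take $f_i(x)=Lx^2/2$ with additive noise $\pm\sigma$, and run D-PSGD while adding $\sqrt{g(k)}$ to every PE at iteration $k$. Then $\E\bar x_k=\sum_{j<k}(1-\gamma L)^{k-1-j}\sqrt{g(j)}$. The iterations with $1\le\gamma Lk\le2$ contribute to $\A$ an amount of order $\gamma^{q-3}/K$ if $q<2$, and $\log^2(1/\gamma)/(\gamma K)$ if $q=2$. The noise contributes an amount of order $\gamma$. A perturbation argument is therefore limited to $K^{-1/(4-q)}$ and $\log K/\sqrt K$, respectively. For example, at $q=3/2$ the bound~\eqref{eqn:old} does not vanish, a perturbation argument gives at best $K^{-2/5}$, and the true rate is $K^{-5/12}$.

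We have compared our results with the rate~\eqref{eqn:old} because the explicit inequality in Theorem~1 of~\cite{ghosh} is not valid. With $g=0$ and $\sigma=\varsigma=0$, letting $\gamma\to0$ in that inequality gives $\frac12\Vert\nabla f(0)\Vert^2\le(f(0)-f^*)/K$ for every $K$.

\section{Implementation}
\label{sec:impl}

The slope rule of~\cite{ghosh} resets a threshold at each event to $h$ times the average change per iteration since the previous event. This rule does not by itself produce a decaying $g$. Take $f_i(x)=L(x-1)^2/2$ without noise, with an event at the first step. The threshold becomes $h\gamma L$, and the next proposed step is $(1-\gamma L)\gamma L$. If $h\ge1$, the recursion~\eqref{eqn:alg}--\eqref{eqn:trigger} never moves again. By Corollary~\ref{corr:speedup}, it suffices to cap the slope rule at $\sqrt\alpha/(k+1)$ from iteration $\lfloor1/(\gamma L)\rfloor$ onward.

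An implementation may instead let each PE use its own current model in its update, as in~\cite{zhai}. This is D-PSGD with an additive error of norm at most $\sqrt{Ng(k)}$ in each PE, so Lemma~\ref{lemma:perturbed} below gives the bound of Theorem~\ref{thm:upper} with $m=0$ for this variant as well. The smaller term $G/(\gamma K)$ stated in~\cite{zhai} cannot hold. Take $n=2$, all weights $1/2$, $f_i(x)=(x-1)^2/2$, no noise and the threshold $2\gamma<1$. Both PEs follow $x_{k+1}=(\frac12-\gamma)x_k+\gamma$ and stay in $[0,2\gamma)$, so no event occurs. Hence $\A\ge(1-2\gamma)^2$, while the bound in~\cite{zhai} is $\mathcal{O}(1/(\gamma K)+\gamma)$.

\section{Conclusion}
\label{sec:conc}

We have determined the worst-case rate of EventGraD under every nonincreasing bound on its thresholds. A decay of the thresholds as $1/k$ is the exact boundary for retaining linear speedup. The lower bound concerns the averaged criterion $\A$ and the worst thresholds permitted by Assumption~\ref{assum:thres}. It does not exclude better behavior for particular threshold rules or noise distributions. It does show that a proof of convergence with thresholds that stay at the noise level $\gamma\sigma$ must use more than the two assumptions above.

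\section{Appendix}

We first prove five lemmas and then the results of Section~\ref{sec:analysis}. Throughout, $\theta=\gamma L\le(1-\rho)/2$. For $d\times n$ matrices, write
\[
\langle X,Y\rangle=\tfrac1n\operatorname{tr}(X^\top Y),\qquad|X|^2=\langle X,X\rangle,\qquad X^\perp=X-\bar x\one^\top.
\]
Thus $|X|^2=\Vert\bar x\Vert^2+|X^\perp|^2$. Let $\Vert\cdot\Vert_{L^2}$ denote the root mean square of $|\cdot|$ for random matrices and of $\Vert\cdot\Vert$ for random vectors. Let $\mathcal{F}_k$ be the history before $\xi_k$ is drawn, and let $\Xi_k$ be the matrix of gradient noises at iteration $k$. An accepted step is no longer than the proposed step, so all iterates have finite second moments by induction.

\begin{lemma}
\label{lemma:energy}
For arbitrary thresholds and all $k\le m$,
\[
\E\Vert\nabla f(\bar x_k)\Vert^2\le2LH_m,\qquad\E|\hat X_m|^2\le\frac{8\gamma mH_m}{\omega}.
\]
\end{lemma}
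\begin{proof}
Consider the penalized objective
\[
\Phi(X)=\frac1n\sum_if_i(x_i)+\frac1{2\gamma}\langle X,X(I-W)\rangle.
\]
Its gradient with respect to $\langle\cdot,\cdot\rangle$ is $\partial f(X)+X(I-W)/\gamma$. Hence the proposed step is $U_k=-\gamma(\nabla\Phi(\hat X_k)+\Xi_k)$. Let $V$ be obtained from $U_k$ by setting any collection of blocks to zero. Then $\langle U_k,V\rangle=|V|^2$. By smoothness and $\theta\le\omega/2$,
\begin{align*}
\Phi(\hat X_k+V)-\Phi(\hat X_k)&\le-\frac{|V|^2}{\gamma}-\langle\Xi_k,V\rangle+\frac{\theta+1-\lambda_n}{2\gamma}|V|^2\\
&\le-\frac{\omega}{4\gamma}|V|^2+|\Xi_k||V|\le-\frac{\omega}{8\gamma}|V|^2+\frac{2\gamma}{\omega}|\Xi_k|^2.
\end{align*}
This holds for every realization. It applies to $V=U_k$ and to $V=V_k:=\hat X_{k+1}-\hat X_k$. Since $\Phi(0)=f(0)$ and $\E|\Xi_k|^2\le\sigma^2$, both
\[
\E\Phi(X_k)\quad(k\le m)\qquad\text{and}\qquad\E\Phi(\hat X_m)+\frac{\omega}{8\gamma}\sum_{k<m}\E|V_k|^2
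\]
are at most $f(0)+2\gamma m\sigma^2/\omega$. On the other hand, expanding each $f_i$ at $\bar x$ gives
\[
\Phi(X)\ge f(\bar x)-\varsigma|X^\perp|+\frac{1-\rho-\theta}{2\gamma}|X^\perp|^2\ge f(\bar x)-\frac{\gamma\varsigma^2}{1-\rho}.
\]
Therefore $\E f(\bar x_k)-f^*\le H_m$ and $\sum_{k<m}\E|V_k|^2\le8\gamma H_m/\omega$. The claims follow from $\Vert\nabla f\Vert^2\le2L(f-f^*)$ and $|\hat X_m|^2\le m\sum_{k<m}|V_k|^2$.
\end{proof}

\begin{lemma}
\label{lemma:perturbed}
For $k\ge m$, let $Y_k$ be $\mathcal{F}_k$-measurable and satisfy
\[
Y_{k+1}=Y_kW-\gamma\partial F(Y_k;\xi_k)+E_k,\qquad|E_k|\le\tau_k:=\sqrt{Ng(k)}.
\]
Let $u_k$ be either $\bar y_k$ or $\bar y_k-\bar e_{k-1}$. Then
\[
\sum_{k=m+1}^{K-1}\E\Vert\nabla f(u_k)\Vert^2\le\frac{4\Delta}{\gamma}+\frac{2K\theta\sigma^2}{n}+16K\theta^2B^2+\frac{51L}{\gamma}\left(\E|Y_m|^2+N\Gamma_m\right).
\]
\end{lemma}
\begin{proof}
Let $R_m=\Vert Y_m\Vert_{L^2}$ and $R_{k+1}=(1-\theta)R_k+\tau_k$, so that
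\[
R_k=(1-\theta)^{k-m}R_m+\sum_{j=m}^{k-1}(1-\theta)^{k-1-j}\tau_j.
\]
We use $(a+b)^2\le2a^2+2b^2$, expand the square of the sum, and sum the geometric series in $k$. This gives
\begin{equation}
\label{eqn:R}
\sum_{k=m}^{K-1}R_k^2\le\frac{2(R_m^2+N\Gamma_m)}{\theta(2-\theta)}\le\frac4{3\theta}(R_m^2+N\Gamma_m).
\end{equation}

We first bound the disagreement. Let $M_m=0$ and $M_{k+1}=M_kW-\gamma\Xi_k^\perp$. The noises are orthogonal across PEs and iterations, so
\[
\E|M_k|^2\le\frac{\gamma^2\sigma^2}{n}\sum_{t\ge0}\sum_{i\ge2}\lambda_i^{2t}=\gamma^2\sigma^2\chi.
\]
The remainder $D_k=Y_k^\perp-M_k$ satisfies $D_{k+1}=D_kW-\gamma\partial f(Y_k)^\perp+E_k^\perp$. Since $|\partial f(Y)^\perp|\le\varsigma+L|Y^\perp|$,
\[
\Vert D_{k+1}\Vert_{L^2}\le(\rho+\theta)\Vert D_k\Vert_{L^2}+\theta\gamma\sigma\sqrt\chi+\gamma\varsigma+\tau_k.
\]
As $1-\rho-\theta\ge(1-\rho)/2\ge\theta$, induction gives $\Vert D_k\Vert_{L^2}\le R_k+\gamma\sigma\sqrt\chi+2\gamma\varsigma/(1-\rho)$. Hence $\Vert Y_k^\perp\Vert_{L^2}\le R_k+2\gamma B$.

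We next treat the average. Let $r_m=\bar y_m$ and $r_{k+1}=(1-\theta)r_k+\bar e_k$, so that $\Vert r_k\Vert_{L^2}\le R_k$. The virtual iterate $z_k=\bar y_k-r_k$ starts at $z_m=0$ and satisfies
\[
z_{k+1}=z_k-\gamma h_k-\gamma\,\Xi_k\one/n,\qquad h_k=\partial f(Y_k)\one/n-Lr_k.
\]
Here $z_k$ and $h_k$ are $\mathcal{F}_k$-measurable, and
\[
\Vert h_k-\nabla f(z_k)\Vert_{L^2}\le L\Vert Y_k^\perp\Vert_{L^2}+2L\Vert r_k\Vert_{L^2}\le3LR_k+2\theta B.
\]
By smoothness and $\theta\le1$,
\begin{align*}
\E f(z_{k+1})&\le\E f(z_k)-\gamma\E[\nabla f(z_k)^\top h_k]+\frac{\gamma\theta}2\Big(\E\Vert h_k\Vert^2+\frac{\sigma^2}n\Big)\\
&\le\E f(z_k)-\frac\gamma2\E\Vert\nabla f(z_k)\Vert^2+\frac\gamma2\E\Vert h_k-\nabla f(z_k)\Vert^2+\frac{\gamma\theta\sigma^2}{2n}.
\end{align*}
Summing over $k$ yields
\[
\sum_{k=m}^{K-1}\E\Vert\nabla f(z_k)\Vert^2\le\frac{2\Delta}\gamma+\frac{K\theta\sigma^2}n+8K\theta^2B^2+18L^2\sum_{k=m}^{K-1}R_k^2.
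\]
Finally, $u_k-z_k$ equals $r_k$ or $(1-\theta)r_{k-1}$. In both cases $\E\Vert\nabla f(u_k)\Vert^2\le2\E\Vert\nabla f(z_k)\Vert^2+2L^2R_k^2$. The claim follows from~\eqref{eqn:R} and $38\cdot\frac43\le51$.
\end{proof}

For the lower bounds, put $a_k=\sqrt{Ng(k)}/\gamma$. It suffices to construct \emph{scalar instances}. These have $d=1$, the same loss $F$ in every PE, and thresholds at most $\gamma a_k$. Indeed, given such an instance, take $N$ scalar parameters with the loss $\frac1N\sum_IF(\sqrt Nx_I;\xi)$, and divide the thresholds by $\sqrt N$. This problem satisfies both assumptions with the same $L,\Delta,\sigma$. Each $\sqrt Nx_I$ follows the scalar trajectory, and $\A$ is unchanged. In a scalar instance we write $y_k$ for the row vector $\hat X_k$, and $\Vert\cdot\Vert_1,\Vert\cdot\Vert_2$ for the usual norms on $\mathbb{R}^n$.

\begin{lemma}
\label{lemma:base}
We have $\Aw\ge\frac14\min\{2L\Delta,\Delta/(\gamma K)\}$. If $\theta K\ge4$, then also $\Aw\ge\theta\sigma^2/(6n)$.
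\end{lemma}
\begin{proof}
Use zero thresholds. On a noiseless quadratic with initial gap $\Delta$ and curvature $\kappa=\min\{L,1/(2\gamma K)\}$, we have $f'(\bar x_k)^2=2\kappa\Delta(1-\gamma\kappa)^{2k}\ge\kappa\Delta/2$ for $k<K$. On $f(x)=Lx^2/2$ with noise $\pm\sigma$,
\[
\E f'(\bar x_k)^2=\frac{\theta\sigma^2}{n}\cdot\frac{1-(1-\theta)^{2k}}{2-\theta}\ge\frac{\theta\sigma^2}{3n}\qquad\text{for }k\ge1/\theta.
\]
If $\theta K\ge4$, this covers at least half of the iterations.
\end{proof}

The next lemma holds the network at a large gradient, and the one after it brings the network to such a point.

\begin{lemma}
\label{lemma:hold}
Let $g$ be nonincreasing and $3\theta\le1-\rho$. Suppose that at some iteration $T$ of a scalar instance, $S=|f'(\bar y_T)|$ satisfies $\Vert y_T^\perp\Vert_2\le\gamma S$. Suppose also that the gradient noise vanishes at every point visited by noiseless D-PSGD started from $y_T$. Then the thresholds from iteration $T$ onward can be chosen so that
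\[
|f'(\bar x_k)|\ge\tfrac1{16}\min\{S,a_k\}\qquad\text{for all }k>T.
\]
\end{lemma}
\begin{proof}
Let $p_k=|f'(\bar y_k)|$. Set all thresholds to $\gamma a_k$ if $4p_k<a_k$, and to zero otherwise. We show by induction that $y_k$ lies on the noiseless D-PSGD trajectory, that $\Vert y_k^\perp\Vert_2\le\gamma p_k$, and that $p_k\ge\min\{S,a_k/8\}$.

If this holds at $k$, then $|f'(y_{k,i})|\le(1+\theta)p_k\le2p_k$ for all $i$. So every proposed step has size at most $4\gamma p_k$, and $|\bar x_{k+1}-\bar y_k|\le2\gamma p_k$. Consequently
\[
|f'(\bar x_{k+1})|\ge(1-2\theta)p_k\ge p_k/2,\qquad\Vert X_{k+1}^\perp\Vert_2\le(\rho+\theta)\gamma p_k\le(1-2\theta)\gamma p_k.
\]
If $4p_k<a_k$, all steps are rejected and $y_{k+1}=y_k$. Otherwise $y_{k+1}=X_{k+1}$ and $p_{k+1}\ge a_k/8$. Since $a_{k+1}\le a_k$, the induction continues in both cases. The bound $|f'(\bar x_{k+1})|\ge p_k/2$ gives the claim.
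\end{proof}

\begin{lemma}
\label{lemma:climb}
Let $g$ be nonincreasing, $\theta\le(1-\rho)^2/(128n)$, and let $m\ge400/\theta$ be an integer. There is a scalar instance such that, for an absolute constant $c_1>0$,
\[
\E f'(\bar x_k)^2\ge c_1\min\{a_k^2,\theta m\sigma^2\}\qquad\text{for all }k\ge m.
\]
\end{lemma}
\begin{proof}
\emph{The instance.} We may assume $a_m>0$. Put
\[
b=\min\Big\{\frac\sigma2,\frac{a_m}5\Big\},\quad\ell=\frac{\gamma mb}{100},\quad S=\frac{b\sqrt{\theta m}}{20},\quad P=\frac SL,\quad Q=2\ell+P.
\]
Then $S\ge b$ and $L\ell=4S^2/b\ge4S$, so $P\le\ell/4$. Let $f'$ interpolate the points
\[
(0,0),\quad(\ell,b/2),\quad(2\ell,0),\quad(Q,-S),\quad(Q+P,-S),\quad(Q+2P,0)
\]
linearly and vanish elsewhere. It is $L$-Lipschitz. The function $f$ rises by $b\ell/2$ and then falls by $2SP=b\ell/2$, so $f(0)=f^*$.

Let $\eta(x)$ equal $b$ for $x\le Q$, vanish for $x\ge Q+P/4$, and be linear in between. The stochastic gradient is $f'(x)-\xi\eta(x)$, where $\xi=3$ with probability $1/4$ and $\xi=-1$ otherwise. It is unbiased and has variance at most $3b^2\le\sigma^2$.

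\emph{The thresholds.} Let $T_1$ be the first $k$ with $\min_iy_{k,i}\ge Q+P/4$, and let $T_2=\min\{T_1,m\}$. Write
\[
\mu_k=y_k(W-I),\qquad\nu_{k,i}=\mu_{k,i}-\gamma f'(y_{k,i}),\qquad s_{k,i}=\gamma\eta(y_{k,i}).
\]
The proposed step of PE $i$ is $\nu_{k,i}+s_{k,i}\xi_{k,i}$. For $k<T_2$, its threshold is $2s_{k,i}$ if $\nu_{k,i}>-s_{k,i}$, and $5\gamma b$ otherwise. Both values are at most $\gamma a_m\le\gamma a_k$.

\emph{No PE moves to the left.} Let $\psi(x)=\sup_{u\le x}(-f'(u))$. This function is nondecreasing with values in $[0,S]$, and it equals $\max\{0,-f'(x)\}$ for $x\le Q+P$. We prove by induction that
\begin{equation}
\label{eqn:inv}
\mu_{k,i}\ge-\gamma\big(3b+\psi(y_{k,i})\big)\qquad\text{for all }i\text{ and }k\le T_2.
\end{equation}
It holds at $k=0$. Suppose that it holds at $k$. The entries of $\mu_k$ sum to zero and are at least $-4\gamma S$. Since $\gamma S=\theta P$, we obtain
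\begin{equation}
\label{eqn:spread}
\Vert\mu_k\Vert_1\le8n\gamma S,\qquad\Vert y_k^\perp\Vert_2\le\frac{\Vert\mu_k\Vert_2}{1-\rho}\le D:=\frac{8n\gamma S}{1-\rho}\le\frac P{16}.
\end{equation}
If $k<T_2$, all PEs therefore lie to the left of $Q+P$. Then~\eqref{eqn:inv} and $f'\le b/2$ give $\nu_{k,i}\ge-\frac72\gamma b$. Let $v=y_{k+1}-y_k$, and drop the indices of $\nu$ and $s$. There are two cases.
\begin{itemize}
\item If $\nu\le-s$, both possible steps lie in $[-\frac92\gamma b,2\gamma b]$ and are rejected.
\item If $\nu>-s$, the step $\nu+3s>2s$ is accepted. The step $\nu-s>-2s$ is accepted only if it is at least $2s$.
\end{itemize}
In both cases,
\begin{equation}
\label{eqn:drift}
v_i\ge0,\qquad\E[v_i\mid\mathcal{F}_k]\ge(\nu_{k,i}+s_{k,i})/4.
\end{equation}
Since $W$ has nonnegative entries, $\mu_{k+1}=\mu_k-v+vW\ge\mu_k-v$ entrywise. If $v_i=0$, then~\eqref{eqn:inv} persists for PE $i$. Otherwise
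\[
\mu_{k,i}-v_i=\gamma f'(y_{k,i})-s_{k,i}\xi_{k,i}\ge-\gamma\big(\psi(y_{k,i})+3b\big),
\]
and~\eqref{eqn:inv} persists because $\psi$ is nondecreasing.

\emph{The hill is crossed in time.} We have $\eta-f'\ge b/2$ on $(-\infty,Q+P]$. Averaging~\eqref{eqn:drift} over $i$ thus gives $\E[\bar v\mid\mathcal{F}_k]\ge\gamma b/8$ for $k<T_2$. For such $k$ we also have $\bar y_k\le Q+P/4+D$. Moreover $v_i\le|\mu_{k,i}|+4\gamma S$, so $\bar v\le12\gamma S\le D$. Hence
\[
\bar y_{T_2}\le Q+P/4+2D\le Q+3P/8\le3\ell.
\]
Optional stopping gives $\E T_2\le24\ell/(\gamma b)\le m/4$. By Markov's inequality, $T_1\le m/2$ with probability at least $1/2$. Outside this event we use zero thresholds from $T_2$ onward.

\emph{The network is held on the far side.} Suppose that $T_1\le m/2$. At iteration $T_1$ all PEs lie in $[Q+P/4,Q+P/2]$. Use zero thresholds for the next $t=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$ iterations. On $[Q+P/4,Q+P]$ there is no noise, and the update is $y\mapsto yW+\gamma S\one^\top$. Since $t\gamma S\le P/4$, the PEs stay in this interval. At $T=T_1+t<m$ we thus have $|f'(\bar y_T)|=S$ and, by~\eqref{eqn:spread},
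\[
\Vert y_T^\perp\Vert_2\le\rho^tD\le\frac{D}{(1-\rho)t}\le\frac{64n\theta}{(1-\rho)^2}\,\gamma S\le\gamma S.
\]
On $[Q+P/4,\infty)$ the noise vanishes and $f'\le0$, so D-PSGD never leaves this half-line. Lemma~\ref{lemma:hold} therefore applies, and $\E f'(\bar x_k)^2\ge\min\{S^2,a_k^2\}/512$ for $k\ge m$. For these $k$ we have $S^2\ge\min\{\theta m\sigma^2/1600,\,a_k^2/25\}$, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
The term $k=0$ of $K\A$ is at most $2L\Delta\le\Delta/\gamma$. By Lemma~\ref{lemma:energy}, the terms with $1\le k\le m$ contribute at most $2mLH_m\le4mLH_m/\omega$. For the remaining terms, apply Lemma~\ref{lemma:perturbed} with $Y_k=\hat X_k$ and $E_k=\hat X_{k+1}-X_{k+1}$. The trigger~\eqref{eqn:trigger} gives $|E_k|^2\le Ng(k)$, and $\bar x_k=\bar y_k-\bar e_{k-1}$. By Lemma~\ref{lemma:energy} again, $51L\,\E|Y_m|^2/\gamma\le408\,mLH_m/\omega$. Adding the three contributions proves the theorem.
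\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{corr:speedup}}]
The condition on $K$ says that $\theta\le(1-\rho)/2$. Take $m=\min\{K,\lfloor1/\theta\rfloor\}$. If $m<K$, then $\sum_{k\ge m}g(k)\le\alpha/m\le2\alpha\theta$. Hence $\Gamma_m\le4\alpha$ by~\eqref{eqn:Gamma}. Also $mL\le1/\gamma$. Theorem~\ref{thm:upper} gives
\[
\A=\mathcal{O}\left(\frac{C_1}{\gamma K}+\frac{\gamma L\sigma^2}n+\gamma^2L^2B^2+\frac{\varsigma^2}{\omega(1-\rho)K}\right).
\]
Now substitute $\gamma$. The last term is at most $B^2/(\omega K)$, and it is absorbed by the third because $LC_1/\sigma^2\ge1/(2\omega)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tight}}]
Let $\Sigma=\sum_{k<K}\min\{a_k^2,L\Delta+\theta k\sigma^2\}$.

\emph{Upper bound.} By~\eqref{eqn:small} and $\chi\le1/(1-\rho)$, we have $\theta^2B^2\le4\theta\sigma^2/n$ and $H_m\le2\Delta+2\gamma m\sigma^2/\omega$. Let $m$ be the first index below $K$ with $a_m^2\le L\Delta+\theta m\sigma^2$, or $m=K$ if there is none. By monotonicity,
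\[
\Sigma=mL\Delta+\theta\sigma^2\frac{m(m-1)}2+\sum_{k=m}^{K-1}a_k^2.
\]
Thus $NL\Gamma_m/\gamma\le2\Sigma$ by~\eqref{eqn:Gamma}. Since $m^2\le2m(m-1)+1$, also $mLH_m\le(8\Sigma+2\theta\sigma^2)/\omega$. As $K\ge n$ by~\eqref{eqn:small}, Theorem~\ref{thm:upper} gives the upper bound.

\emph{Lower bound.} Lemma~\ref{lemma:base} covers the first two terms of $\mathcal{R}$. Next, apply Lemma~\ref{lemma:hold} with $T=0$ to a noiseless quadratic with curvature $L$ and initial gap $\Delta$. Here $S^2=2L\Delta$, so
\begin{equation}
\label{eqn:stall}
\sum_{k<K}\min\{a_k^2,L\Delta\}\le256\,K\Aw.
\end{equation}
It remains to bound $\sum_{k<K}t_k$, where $t_k=\min\{a_k^2,\theta k\sigma^2\}$. Let $w=\lceil400/\theta\rceil$. The terms with $k<w$ sum to $\mathcal{O}(\sigma^2/\theta)$, and Lemma~\ref{lemma:base} gives
\[
\frac{\sigma^2}{\theta}=\frac{\sigma^2}{L\Delta}\cdot\frac\Delta\gamma\le\frac{4\sigma^2}{L\Delta}\,K\Aw.
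\]
If $w\ge K$, we are done. Otherwise let $j$ be the first index in $[w,K)$ with $a_j^2\le\theta j\sigma^2$, or $j=K$ if there is none. Put $m=\max\{w,\lfloor j/2\rfloor\}$ and $t_k'=\min\{a_k^2,\theta m\sigma^2\}$.

For $m\le k<K$ we have $t_k\le\min\{a_k^2,\theta j\sigma^2\}\le3t_k'$. There are at most $j-m$ indices in $[w,m)$, and each has $t_k\le\theta m\sigma^2$. Each of the $j-m$ indices in $[m,j)$ has $t_k'=\theta m\sigma^2$. Hence, by Lemma~\ref{lemma:climb},
\[
\sum_{k=w}^{K-1}t_k\le4\sum_{k=m}^{K-1}t_k'\le\frac4{c_1}K\Aw.
\]
Since $\Sigma$ is at most $\sum_{k<K}t_k$ plus the left side of~\eqref{eqn:stall}, the lower bound follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{corr:phase}}]
\emph{Part 1.} Sufficiency and linear speedup follow from Corollary~\ref{corr:speedup}. Conversely, suppose that $\Aw(K,\gamma_K)\le M/\sqrt K$ for all large $K$. The first bound of Lemma~\ref{lemma:base} forces $\gamma_KK\to\infty$, and the second then forces $\gamma_K=\mathcal{O}(K^{-1/2})$. So~\eqref{eqn:stall} applies for large $K$, and by monotonicity
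\[
k\min\{Ng(k)/\gamma_K^2,\,L\Delta\}\le256M\sqrt K\qquad\text{for all }k<K.
\]
Fix $\epsilon>0$ with $256M\sqrt\epsilon<L\Delta$. For large $k$, take $K=\lfloor\epsilon k^2\rfloor$. The minimum cannot equal $L\Delta$, so $Ng(k)\le L\Delta\gamma_K^2=\mathcal{O}(k^{-2})$.

\emph{Part 2.} For $q>2$, combine Corollary~\ref{corr:speedup} with Lemma~\ref{lemma:base}. Let $q\le2$. Fix $\gamma_0\le1$ that satisfies the upper bounds in~\eqref{eqn:small}. If $\gamma>\gamma_0$ or $\gamma L<4/K$, then for large $K$ Lemma~\ref{lemma:base} bounds $\Aw$ below by a positive number independent of $K$. For all other $\gamma$, Theorem~\ref{thm:tight} gives
\[
\Aw\asymp\frac1{\gamma K}+\frac\gamma n+\frac\Sigma K,\qquad\Sigma\asymp\sum_{k=1}^K\min\{\gamma^{-2}k^{-q},\,1+\gamma k\}.
\]
Let $k_0=\gamma^{-3/(q+1)}\ge1/\gamma$. Up to a factor $2$, the minimum is its second entry for $k\le k_0$ and its first entry for $k>k_0$. If $k_0>K$, then $\Sigma/K$ is bounded away from zero. Otherwise, since $\gamma k_0^2=\gamma^{-2}k_0^{1-q}$,
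\[
\Sigma\asymp\gamma^{-2}\Big(k_0^{1-q}+\sum_{k_0<k\le K}k^{-q}\Big)\asymp\begin{cases}\gamma^{-2}K^{1-q},&q<1,\\ \gamma^{-2}\big(1+\log(K/k_0)\big),&q=1,\\ \gamma^{(q-5)/(q+1)},&1<q\le2.\end{cases}
\]
Each expression on the right is at least $1/\gamma$ and decreases in $\gamma$. The infimum is therefore attained, up to a constant factor, where $\gamma/n\asymp\Sigma/K$. In the three cases this happens at
\[
\gamma=(n/K^q)^{1/3},\qquad\gamma=(n\log K/K)^{1/3},\qquad\gamma=(n/K)^{(q+1)/6}.
\]
For large $K$ these values satisfy~\eqref{eqn:small} and $k_0\le K$. Hence $\A^*(K)\asymp\gamma/n$, which is the stated rate.
\end{proof}

\end{document}
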